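# Limits of Certified Nash Equilibrium Learning for Nonzero-Sum Jump-Diffusion Games: Universality and Undecidability of Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li, Fan, Shen and Xu gave a local convergence certificate for simultaneous policy iteration in linear-quadratic jump-diffusion games. We show that it has no complete global counterpart, and that the wait until it first holds has no computable bound. We first prove that exact policy iteration for two players can reproduce any map built from rational constants, sums, products and $g\mapsto1/(1+g^2)$. After two updates from any stabilizing profile, the iteration runs finitely many interleaved orbits of the map without error. It follows that convergence from every stabilizing profile is $\Pi^0_2$-complete on a family of games of fixed dimension, and hence strictly harder than the halting problem. Each of these games has exactly one stabilizing linear feedback Nash equilibrium, at which the iteration has a nilpotent derivative, and all iterates are mean-square stabilizing. The controls act only through the jumps. The players' weights agree except for one matrix, and the discrepancy can be made arbitrarily small at the price of larger jump coefficients. A four-state example reproduces the logistic map.

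## 1. Introduction

Policy iteration is a basic method for learning feedback laws in linear-quadratic (LQ) problems. For a single controller, every stabilizing initial gain leads to the optimum [2]. In a nonzero-sum game, one player's update changes the costs of the others, and this guarantee is lost. One would like a test that says whether a given run will converge, or whether all runs will.

For general games, convergence analysis has been mainly local. Nortmann et al. [3] gave local conditions for iterative schemes in discrete time. Handwerker et al. [4] did so for sequential policy iteration under control-dependent noise, and studied a coupled-improvement variant in [5]. For policy gradient methods, Mazumdar et al. [6] exhibited equilibria that learning avoids, and Thömmes et al. [7] analyzed local convergence and loss of stability.

Wang et al. [1] treat games with controlled diffusion and jumps, in which all gains are updated together through one block linear system. Their certificate is a contraction test on a ball around the current profile. If it fails, it may be tried again at a later iterate [1, Remark 4]. In their example it fails at the zero profile and holds after three updates. This raises two questions. How long can one have to wait? Can a better certificate recognize all games in which the iteration converges globally?

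Our answers draw on computability theory. Blondel et al. [8] proved that global stability of saturated linear systems is undecidable. Ben-Amram [10] proved $\Pi_2^0$-completeness of mortality for piecewise affine maps over the integers. Graça and Zhong [11] constructed an analytic map with a noncomputable basin of attraction. Recent work proves undecidability of stability for polynomial vector fields [12, 13] and of positivity along one orbit of a polynomial map [14]. For learning in games, the closest results concern replicator dynamics in matrix games [15, 16]. None of these works covers policy iteration in LQ games, and we know of no earlier undecidability result for it.

We borrow two devices from this literature. Restarting a machine with a growing time budget is used in [9], and restarted register machines also appear in [12]. Evaluating a map layer by layer to lower its degree is standard and appears in [14].

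Two obstacles remain. First, policy iteration is a rigid map: each step inverts a Lyapunov operator and a block matrix, both depending on the current gains. Second, a statement about global convergence must cover all real stabilizing profiles, almost none of which encode a computation.

We overcome the first obstacle by making player 2 cancel the effect of player 1 exactly. The off-diagonal entries of player 1's value matrix then hold products of gains, which the next update reads. For the second, we build a rational map on which every orbit either tends to the fixed point or becomes a correct computation.

Our results, all for the exact iteration, are as follows.

1. **Exact realization of rational maps.** Every map in the class described in the abstract is reproduced by a two-player game, from every stabilizing initial profile (Theorem 1).

2. **No computable waiting time.** In the games of Theorem 2, the contraction test fails in every norm until a prescribed machine has halted. In one fixed game, the set of rational profiles from which the iteration converges is undecidable (Theorem 3).

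3. **Exact complexity of global certification.** Deciding whether every run is eventually certified is $\Pi_2^0$-complete (Theorem 3). Hardness holds for games with a unique, locally attracting equilibrium and with all iterates stabilizing.

Section 2 recalls the iteration and proves upper bounds. Section 3 gives the constructions and the lower bounds. Section 4 contains an explicit example, and Section 5 concludes.

**Notation.** The vectors $\mathbf e_v$ are coordinate vectors, $\mathbf 1$ is the all-ones vector, and $\preceq$ is the semidefinite order. The spectral radius is $\rho(\cdot)$, and $f^j$ is the $j$-th iterate of $f$. A property is $\Sigma_1^0$ if it has the form $\exists j\,R$, and $\Pi_2^0$ if it has the form $\forall i\,\exists j\,R$, with integer quantifiers and $R$ decidable. Completeness refers to computable many-one reductions. Neither a $\Pi_2^0$-complete property nor its negation is $\Sigma_1^0$ [18].

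## 2. Policy Iteration and Its Certificate on an Infinite Horizon

We use the model of [1] with two players and a jump measure having finitely many atoms:

$$
dX=\Big(AX+\sum_jB_ju_j\Big)ds+\Big(CX+\sum_jD_ju_j\Big)dW+\sum_\mu\Big(E_\mu X(s-)+\sum_jF_{j\mu}u_j\Big)d\widetilde N_\mu .
$$

The $\widetilde N_\mu$ are independent compensated Poisson processes with intensities $\lambda_\mu$. Player $i$ minimizes
$$\mathbb E\int_0^\infty\Big(X^\top N_iX+\sum_ju_j^\top R_{ij}u_j\Big)ds,\qquad N_i\succ0,\quad R_{ij}\succ0 .$$
The game is *rational* if all its data are rational.

For a profile $K=(K_1,K_2)$ with $u_j=K_jX$, let $A_K,C_K,E_{K\mu}$ be the closed-loop coefficients. Put
$$
\mathcal L_K(P)=A_K^\top P+PA_K+C_K^\top PC_K+\sum_\mu\lambda_\mu E_{K\mu}^\top PE_{K\mu},\qquad W_i(K)=N_i+\sum_jK_j^\top R_{ij}K_j .
$$
Let $\mathcal G$ be the set of mean-square stabilizing profiles. By [1, Lemma 1], $K\in\mathcal G$ if and only if $\mathcal L_K(S)\prec0$ for some $S\succ0$. In that case $-\mathcal L_K^{-1}$ exists and preserves the semidefinite order.

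One step of policy iteration computes $P_1,P_2$ and then $K^+=\mathcal T(K)$ from

$$\mathcal L_K(P_i)+W_i(K)=0,\tag{1}$$

$$R_{ii}K_i^++B_i^\top P_i+D_i^\top P_iC_{K^+}+\sum_\mu\lambda_\mu F_{i\mu}^\top P_iE_{K^+\mu}=0,\qquad i=1,2.\tag{2}$$

The domain $\mathcal D$ of $\mathcal T$ consists of those $K\in\mathcal G$ for which the linear system (2) is nonsingular. The sets $\mathcal G$ and $\mathcal D$ are open, and $\mathcal T$ is smooth [1, Lemma 5]. A *run* is a sequence $K^{(l+1)}=\mathcal T(K^{(l)})$ with $K^{(0)}\in\mathcal G$, continued as long as it is defined.

An *equilibrium* will mean a profile in $\mathcal G$ that is a closed-loop Nash equilibrium for every initial state. By [1, Lemma 2], a profile in $\mathcal D$ is an equilibrium exactly when it is fixed by $\mathcal T$.

**Definition 1** ([1, Assumption 2]). A profile $K$ is *certified* if there are a norm $\|\cdot\|_*$, a radius $\delta>0$ and a number $q\in[0,1)$ such that:

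(a) the closed ball $\bar B$ of radius $\delta$ around $K$ lies in $\mathcal D$;

(b) $\|D\mathcal T\|_*\le q$ on $\bar B$;

(c) $\|\mathcal T(K)-K\|_*\le(1-q)\delta$.

A run is *eventually certified* if one of its iterates is certified. We write $\mathcal C$ for the set of initial profiles of such runs.

The run from a certified profile stays in $\bar B$ and converges geometrically to an equilibrium [1, Theorem 1]. The explicit test in [1, Assumption 3] implies (a)–(c). Our lower bounds on the waiting time therefore apply to that test as well.

**Lemma 1.** *A run is eventually certified if and only if it stays in $\mathcal D$ and converges to a fixed point $K^*\in\mathcal D$ with $\rho(D\mathcal T(K^*))<1$. All profiles near such a point are certified in a norm induced by an inner product.*

*Proof.* Necessity follows from [1, Theorem 1] and (b).

Conversely, choose an inner-product norm and $q<1$ with $\|D\mathcal T(K^*)\|_*<q$. Choose $\delta$ so that the closed $2\delta$-ball around $K^*$ lies in $\mathcal D$ and $\|D\mathcal T\|_*\le q$ there. If $\|K-K^*\|_*\le(1-q)\delta/2$, then (a) and (b) hold at $K$, and
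$$\|\mathcal T(K)-K\|_*\le(1+q)\|K-K^*\|_*\le(1-q)\delta.\qquad\square$$

**Lemma 2** (Upper bounds). *For rational games and rational profiles $K$, the property $K\in\mathcal C$ is $\Sigma_1^0$, and the property $\mathcal C=\mathcal G$ is $\Pi_2^0$.*

*Proof.* Let $\mathcal C_l$ be the interior of the set of $K$ for which $\mathcal T^l(K)$ is defined and is certified in some inner-product norm. Lemma 1 and continuity give $\mathcal C=\bigcup_l\mathcal C_l$. Each $\mathcal C_l$ is defined by a first-order formula over the reals, computable from $l$ and the game. First-order sentences over the reals are decidable [19], which proves the first claim.

Let $\mathcal G_j$ consist of the profiles with Frobenius norm at most $j$ whose open $1/j$-neighborhood lies in $\mathcal G$. These sets are compact, first-order definable, and exhaust $\mathcal G$. By compactness, $\mathcal C=\mathcal G$ is equivalent to
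$$\forall j\ \exists l:\quad\mathcal G_j\subset\mathcal C_0\cup\dots\cup\mathcal C_l .$$
The inclusion is again decidable. $\square$

## 3. Lower Bounds for Certified Policy Iteration

In this section we show that both bounds of Lemma 2 are attained. Fix a rational $\varepsilon\in(0,1/4]$. All our games satisfy

$$
\begin{gathered}
A=-\tfrac12I,\qquad B_j=0,\qquad C=0,\qquad D_j=0,\\
N_1=N_2=I,\qquad R_{11}=R_{21}=I,\qquad R_{22}=I,\qquad\|R_{12}-I\|_2\le\varepsilon .
\end{gathered}\tag{3}
$$

### 3.1 Exact realization of rational maps

We first realize networks of simple nodes, and then assemble general maps from them.

**Definition 2.** A *network* is a finite set $\mathcal V$ with a map $\Theta:\mathbb R^{\mathcal V}\to\mathbb R^{\mathcal V}$. Each node $v$ has one of three types.

- *Constant:* $\Theta_v(z)=1/4$. One constant node $o$ is distinguished.
- *Multiplying:* $\Theta_v(z)=z_{v'}\sum_{c\ne v'}\alpha_{vc}z_c$, for a node $v'$ and rational $\alpha_{vc}$. The node is called *linear* if $v'=o$.
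- *Reciprocal:* $\Theta_v(z)=\kappa/(1+z_{v'}^2)$, where $v'$ is a linear node and $\kappa=247/1536$.

We associate a game with each network. Its state coordinates are indexed by $\mathcal V\cup\{\star\}$, so $n=|\mathcal V|+1$. Player 2 has a scalar input $u_{2v}$ at every node. Player 1 has a scalar input $u_{1v}$ at every multiplying node. In (3), take
$$R_{12}=I+h(\mathbf 1\mathbf 1^\top-I),\qquad h=\varepsilon/n .$$
For each multiplying node put $\mathbf g_v=(12/h)\sum_{c\ne v'}\alpha_{vc}\mathbf e_c$. Choose a positive integer $M$ with $M^2\ge100n\|\mathbf g_v\|_2^2$ for all such $v$, and let $\theta=256/247$.

Each of the following amplitudes is driven by its own Poisson process.

| Type of $v$ | Jump amplitude | Intensity |
|---|---|---|
| multiplying | $\frac14x_v\mathbf e_{v'}+(u_{1v}+u_{2v})\mathbf g_v$ | $1$ |
| multiplying | $(2u_{1v}+u_{2v})\mathbf e_\star$ | $1$ |
| multiplying | $M(u_{1v}+u_{2v})\mathbf e_c$, for each of the $n$ coordinates $c$ | $1$ |
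| constant or reciprocal | $(u_{2v}-\frac12x_v)\mathbf e_\star$ | $1$ |
| reciprocal | $u_{2v}\mathbf e_{v'}$ | $\theta$ |

The first row lets player 1 read off-diagonal entries of $P_1$. The second makes exact cancellation optimal for player 2. The third keeps the first update stabilizing.

Call a profile *diagonal* if each $u_{iv}$ is a multiple of $x_v$. For such a profile, each amplitude belonging to $v$ has the form $x_v\mathbf a_\mu$. Hence

$$
\mathcal L_K(P)=-P+\sum_{v\in\mathcal V}\psi_v(P)\,\mathbf e_v\mathbf e_v^\top,\qquad\psi_v(P)=\sum_{\mu\text{ belonging to }v}\lambda_\mu\mathbf a_\mu^\top P\mathbf a_\mu.\tag{4}
$$

A diagonal profile is therefore stabilizing if some diagonal $S\succ0$ satisfies $\psi_v(S)<S_{vv}$ for all $v\in\mathcal V$.

**Lemma 3** (The first update). *In the game of a network, $\mathcal D=\mathcal G$. For every $K\in\mathcal G$, the profile $\mathcal T(K)$ is diagonal and stabilizing.*

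*Proof.* By (3), $\pm(W_1-W_2)\preceq\frac14W_2$. Also, by (1), $P_2$ equals $W_2$ plus positive semidefinite jump terms. Thus
$$\tfrac34P_2\preceq P_1\preceq\tfrac54P_2,\qquad P_2\succeq I.\tag{5}$$
Put $\pi_i=(P_i)_{\star\star}$. Each amplitude involves the inputs of only one node, and $R_{ii}=I$. So (2) splits over the nodes.

At a constant or reciprocal node, the unique solution is $u_{2v}=z_v^+x_v$ with
$$z_v^+=\frac{\pi_2}{2\big(1+\pi_2+\theta(P_2)_{v'v'}\big)}\in\big(0,\tfrac12\big).\tag{6}$$
The term containing $\theta$ is omitted at a constant node.

At a multiplying node, let $\mathbf k_1,\mathbf k_2$ be the new gain rows and let $\mathbf k=\mathbf k_1+\mathbf k_2$. Define
$$\phi_i=\mathbf g_v^\top P_i\mathbf g_v+M^2\operatorname{tr}P_i,\qquad\gamma_i=\tfrac14\mathbf g_v^\top P_i\mathbf e_{v'}.$$
Since $2\mathbf k_1+\mathbf k_2=\mathbf k_1+\mathbf k$, the equations (2) read

$$
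\begin{aligned}
(1+2\pi_1)\mathbf k_1+(2\pi_1+\phi_1)\mathbf k&=-\gamma_1\mathbf e_v^\top,\\
(\pi_2-1)\mathbf k_1+(1+\pi_2+\phi_2)\mathbf k&=-\gamma_2\mathbf e_v^\top.
\end{aligned}\tag{7}
$$

By (5), their determinant satisfies
$$
\det=1+4\pi_1+\pi_2+\phi_1+\phi_2+2\pi_1\phi_2-\pi_2\phi_1\ \ge\ \tfrac14\pi_2\phi_2\ \ge\ \tfrac14\pi_2M^2\operatorname{tr}P_2 .
$$
Hence $K\in\mathcal D$, and $\mathcal T(K)$ is diagonal.

Write $\mathbf k=\nu\mathbf e_v^\top$. We have $|\gamma_i|\le\frac14\|\mathbf g_v\|_2\operatorname{tr}P_i$, $\ 0\le\pi_2-1\le\pi_2$ and $1+2\pi_1\le\frac72\pi_2$. Cramer's rule and (5) give
$$|\nu|=\frac{|(\pi_2-1)\gamma_1-(1+2\pi_1)\gamma_2|}{\det}\le\frac{5\|\mathbf g_v\|_2}{M^2}.$$
By the choice of $M$, both $|\nu|\,\|\mathbf g_v\|_2$ and $nM^2\nu^2$ are at most $1/4$.

Apply (4) to $\mathcal T(K)$, with $S_{vv}=1$ for $v\in\mathcal V$ and $S_{\star\star}=\eta\le1$. At a multiplying node,
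$$\psi_v(S)\le\big(\tfrac14+\tfrac14\big)^2+\tfrac14+O(\eta).$$
At the other nodes, (6) gives $\psi_v(S)\le\theta/4+O(\eta)$. For small $\eta$, depending on $K$, all these values are below $1$. So $\mathcal T(K)\in\mathcal G$. $\square$

For $z\in\mathbb R^{\mathcal V}$, let $K(z)$ be the profile $u_{2v}=z_vx_v$, $u_{1v}=-z_vx_v$. Define the affine space $\mathcal Z=\{K(z):z_o=1/4\}$.

**Lemma 4** (Exact cancellation).

*(i) Every $K(z)$ is stabilizing.*

*(ii) Let $K\in\mathcal G$ be diagonal, with $u_{2v}=z_vx_v$. Then $\mathcal T(K)=K(z^+)\in\mathcal Z$, and $z_v^+=\Theta_v(z)$ at all constant and multiplying nodes.*

*(iii) If $K(z)\in\mathcal Z$, then $\mathcal T(K(z))=K(\Theta(z))$.*

*Proof.* (i) Let $S$ be diagonal, with entry $\eta^2$ at $\star$, entry $\eta$ at constant and linear nodes, and entry $1$ elsewhere. Since $u_{1v}+u_{2v}=0$ at a multiplying node, there
$$\psi_v(S)=S_{v'v'}/16+\eta^2z_v^2\le S_{vv}/16+O(\eta^2).$$
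Moreover, $\psi_v(S)=O(\eta^2)$ at constant nodes and $\psi_v(S)=O(\eta)$ at reciprocal nodes. Thus $\psi_v(S)<S_{vv}$ for small $\eta$.

(ii) By (1) and (4), $P_i-W_i$ is diagonal and has zero $(\star,\star)$ entry. Consequently $\pi_1=\pi_2=1$, the matrix $P_2$ is diagonal, and
$$(P_1)_{cc'}=hz_cz_{c'}\qquad(c\ne c'\text{ in }\mathcal V).$$
The vector $\mathbf g_v$ has no $v'$ component, so $\gamma_2=0$ and $\gamma_1=3\Theta_v(z)$. The second equation of (7) now gives $\mathbf k=0$, and the first gives $\mathbf k_1=-\Theta_v(z)\mathbf e_v^\top$. At a constant node, (6) gives $z_v^+=1/4$.

(iii) Only reciprocal nodes remain. From (1) and (4), $(P_2)_{oo}=1+\frac1{16}+\frac1{16}=\frac98$. At a linear node $c$,
$$(P_2)_{cc}=1+2z_c^2+\tfrac1{16}(P_2)_{oo}+z_c^2=\tfrac{137}{128}+3z_c^2 .$$
Since $2+\frac{137}{128}\theta=3\theta$ and $1/(6\theta)=\kappa$, formula (6) becomes $z_v^+=\kappa/(1+z_{v'}^2)$. $\square$

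**Definition 3.** An *$\mathcal R$-map* is a map $f:\mathbb R^d\to\mathbb R^d$ whose components are built from coordinates and rational constants by sums, products and $g\mapsto1/(1+g^2)$.

Every polynomial map with rational coefficients is an $\mathcal R$-map.

**Theorem 1** (Exact realization). *From $\varepsilon$ and an expression for an $\mathcal R$-map $f$, one can compute a rational game satisfying (3), an integer $p$, and a linear map $\xi$ selecting $d$ entries of $K_2$. Writing $\xi^{(l)}=\xi(K^{(l)})$, they have the following properties.*

*(i) $0\in\mathcal G=\mathcal D$ and $\mathcal T(\mathcal G)\subset\mathcal G$.*

*(ii) There is a smooth map $\Phi$ such that every run satisfies, for $l\ge2$,*
$$\xi^{(l+p)}=f(\xi^{(l)}),\qquad K^{(l+p)}=\Phi\big(\xi^{(l)},\dots,\xi^{(l+p-1)}\big).$$

*(iii) For each $\zeta\in\mathbb R^d$ there is $\bar K(\zeta)\in\mathcal G$ whose run has $\xi^{(l)}=f^{\lceil l/p\rceil}(\zeta)$. For rational $\zeta$, this profile is rational and computable. The run from the zero profile has $\xi^{(l)}=f^{\lfloor l/p\rfloor}(0)$.*

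*(iv) The equilibria are exactly the profiles $\bar K(\zeta)$ with $f(\zeta)=\zeta$. If also $Df(\zeta)=0$, then $D\mathcal T(\bar K(\zeta))$ is nilpotent.*

*The dimensions of the game depend on the shape of the expression, but not on its constants or on $\varepsilon$.*

*Proof.* Write $f$ as a sequence of instructions, each a rational affine combination, a product, or $g\mapsto1/(1+g^2)$. We arrange the nodes other than $o$ in layers $1,\dots,p$. Each node reads only $o$ and the preceding layer, and layer $p$ precedes layer 1. Layer $p$ has $d$ nodes, whose gains form $\xi(K)$. When $z_o=1/4$, a linear node can compute any rational linear combination of the preceding layer.

Layer 1 consists of linear nodes copying layer $p$, together with a constant node $o_1$. Each layer $j=2,\dots,p-1$ copies the preceding layer through linear nodes, with $o_j$ copying $o_{j-1}$. These layers also carry out the instructions in turn:

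- An affine combination takes one layer. Its constant term comes from the copy of $o_1$.
- A product takes two layers: copy the factors to distinct nodes, then multiply.
- A reciprocal takes three layers: copy the argument to a linear node, apply a reciprocal node, then divide by $\kappa$.

Finally, each node of layer $p$ computes $4z_{o_{p-1}}z_c$, where $c$ holds a component of $f$.

Let $f_j(\zeta)$ be the content of layer $j$ computed from the input $\zeta$, so that $f_p=f$. By Lemma 4(iii), if $K^{(l)}\in\mathcal Z$, then
$$\text{layer $j$ of }K^{(l+j)}\text{ equals }f_j(\xi^{(l)}),\qquad1\le j\le p.\tag{8}$$

(i) This is Lemma 3 together with Lemma 4(i).

(ii) Lemmas 3 and 4 give $K^{(l)}\in\mathcal Z$ for $l\ge2$. Taking $j=p$ in (8) proves the first identity. Layer $j$ of $K^{(l+p)}$ is $f_j(\xi^{(l+p-j)})$, which defines $\Phi$.

(iii) Let $\bar K(\zeta)\in\mathcal Z$ hold $f_j(\zeta)$ in each layer $j<p$ and $\zeta$ in layer $p$. Its run has $\xi^{(1)}=\dots=\xi^{(p)}=f(\zeta)$, and (8) gives the formula.

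For the run from zero, Lemma 4(ii) shows that $K^{(1)}\in\mathcal Z$ vanishes at all multiplying nodes. Its first layer is thus $f_1(0)$, so $\xi^{(p)}=f(0)$. The node $o_j$ is zero before time $j$, so $\xi^{(l)}=0$ for $l<p$. Now apply (8) for $l\ge1$.

(iv) If $K$ is fixed by $\mathcal T$, then $K\in\mathcal Z$, and (8) shows that $\zeta=\xi(K)$ is fixed by $f$ and $K=\bar K(\zeta)$. The converse follows from Lemma 4(iii). By (ii),
$$\mathcal T^{2p+2}(K)=\Phi\big(f(\xi^{(2)}),\dots,f(\xi^{(p+1)})\big).$$
If $Df(\zeta)=0$, the chain rule gives $D\mathcal T(\bar K(\zeta))^{2p+2}=0$. $\square$

**Remark 1.** Keep the plant and replace $R_{12}$ by $I$, so that the players have the same cost. Lemma 3 is unchanged, and in Lemma 4 every multiplying node now returns zero. Every run then reaches the same equilibrium within three updates. The dynamics in Theorem 1 are thus caused by a perturbation of size at most $\varepsilon$ in one weight. The plant depends on $\varepsilon$, since $\mathbf g_v$ and $M$ are of order $1/\varepsilon$.

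### 3.2 Undecidability of convergence and certification

We now construct the map to which Theorem 1 will be applied.

A *counter program* consists of $c^\circ\in\mathbb Z^k$ and $\Delta:\{0,1\}^k\to\{-1,0,1\}^k$. On an integer input $w\ge0$, it generates
$$c^{(0)}=c^\circ+w\mathbf e_1,\qquad c^{(j+1)}=c^{(j)}+\Delta\big([c^{(j)}_1=0],\dots,[c^{(j)}_k=0]\big),$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Its *halting time* is the first $j$ with $c_k^{(j)}\ne0$, or $\infty$ if there is none.

Every register machine has this form. Add one $0/1$ counter per instruction to mark the current instruction, and put the halting instruction last. A universal register machine [17] therefore gives one fixed $\Delta$ and computable vectors $c^\circ=c^\circ(e)$ with the following property: the halting time $\tau_e(w)$ is finite exactly when Turing machine $e$ halts on $w$. The property $\tau_e(0)<\infty$ is $\Sigma_1^0$-complete, and the property "$\tau_e(w)<\infty$ for all $w$" is $\Pi_2^0$-complete [18].

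Extend $\Delta$ multilinearly to $[0,1]^k$. Let $y=(b,t,r,s,c)\in\mathbb R^{k+4}$. Here $b$ is a time budget, $t$ is a clock, $r$ stores the input, and $s$ rebuilds the input by counting. For $\beta\in[0,1]^{k+2}$, define

$$
\begin{aligned}
G(y,\beta)={}&\beta_1\,\big(t+1,\ 0,\ s,\ 0,\ c^\circ+s\mathbf e_1\big)\\
&+(1-\beta_1)\,\big(b,\ t+1,\ r,\ s+1-\beta_2,\ c+\Delta(\beta_3,\dots,\beta_{k+2})\big).
\end{aligned}
$$

Suppose $\beta$ marks the zero entries of $\ell(y)=(b-t,\ r-s,\ c_1,\dots,c_k)$. Then $G$ runs the program until the budget is used up, and restarts it with a larger budget.

We replace these exact zero tests by rational ones. Put
$$L=10^5\big((k+4)^2+\|c^\circ\|_2^2\big),\qquad\Lambda(y)=L+\|y\|_2^2,\qquad\beta_i(y)=\frac1{1+(\Lambda\ell_i)^{10}}.$$
Since $\Lambda\ge2^{10}$,
$$|\ell_i|\le\Lambda^{-2}\ \Rightarrow\ 1-\beta_i\le\Lambda^{-9},\qquad|\ell_i|\ge\tfrac12\ \Rightarrow\ \beta_i\le\Lambda^{-9}.\tag{9}$$
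The following function is large when the program has halted, a test is ambiguous, or the clock has far overrun the budget:
$$H(y)=\Lambda^8\Big(1-\beta_{k+2}+\sum_{i=1}^{k+2}\beta_i(1-\beta_i)\Big)+\frac{t^2}{4(1+b^2)}.$$
Define an $\mathcal R$-map on $\mathbb R^{k+6}$ by

$$
f(y,a,\omega)=\left(\frac{a^2\Lambda^8}{1+a^2\Lambda^8}\,G\big(y,\beta(y)\big),\quad\frac{4a^2}{(1+a^2)(1+H(y)^2)},\quad a^2\omega\right).\tag{10}
$$

The variable $a$ can switch the computation off. The variable $\omega$ will obstruct the certificate while the computation is on. Every component contains the factor $a^2$, so $f(0)=0$ and $Df(0)=0$.

In the next three lemmas, $(y_j,a_j,\omega_j)$ is an orbit of $f$, $\Lambda_j=\Lambda(y_j)$, and $b_j,t_j,s_j$ are coordinates of $y_j$.

**Lemma 5.**

*(i) If $|a_j|\le1/8$ or $H(y_j)\ge6$ for some $j$, the orbit converges to $0$.*

*(ii) If $a_j>1$ and $H(y_j)\le1$, then $a_{j+1}>1$.*

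*(iii) If $|a_j|\ge1/8$ and $\|\beta(y_j)-\hat\beta\|_\infty\le12\Lambda_j^{-8}$ for some $\hat\beta\in\{0,1\}^{k+2}$, then*
$$\|y_{j+1}-G(y_j,\hat\beta)\|_\infty\le\Lambda_j^{-5}.$$

*Proof.* For $\beta$ in the unit cube,
$$\|G(y,\beta)\|_\infty\le\|y\|_\infty+1+\|c^\circ\|_\infty\le\Lambda.\tag{11}$$
For each component of $G$, the absolute values of its partial derivatives in $\beta$ sum to at most $2\|y\|_\infty+\|c^\circ\|_\infty+2k+3\le\Lambda$.

(i) If $H(y_j)\ge6$, then $|a_{j+1}|\le4/37<1/8$. Once $|a_j|\le1/8$, we have $|a_{j+1}|\le4a_j^2\le|a_j|/2$, so $a_j$ decays geometrically. By (11), $y_j$ grows at most linearly. Therefore $\|y_{j+1}\|_\infty\le a_j^2\Lambda_j^9\to0$, and also $\omega_j\to0$.

(ii) Here $4a_j^2/(1+a_j^2)>2$ and $1+H^2\le2$.

(iii) The factor multiplying $G$ in (10) is within $64\Lambda_j^{-8}$ of $1$. The error is thus at most $(64+12)\Lambda_j^{-7}\le\Lambda_j^{-5}$. $\square$

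For integers $0\le w<T$, put $Y_T=L+T^2$ and $\sigma(T,w)=(T,0,w,0,c^\circ+w\mathbf e_1)$. Define the open box
$$\mathcal B(T,w)=\big\{y:\ \|y-\sigma(T,w)\|_\infty<Y_T^{-3},\ \ |t|<Y_T^{-4},\ \ |s|<Y_T^{-4}\big\}.$$

**Lemma 6** (One round). *Let $y_0\in\mathcal B(T,w)$, and let $c^{(j)}$ be the computation on input $w$.*

*(i) Suppose $0\le j\le T$ and $|a_i|\ge1/8$ for all $i<j$. Then $H(y_j)\le1$ if $c_k^{(j)}=0$, and $H(y_j)\ge6$ otherwise.*

*(ii) If $|a_i|\ge1/8$ for all $i\le T$, then $y_{T+1}\in\mathcal B(T+1,w)$.*

*Proof.* Let $\hat y_j=(T,j,w,\min(j,w),c^{(j)})$ and $\chi_j=y_j-\hat y_j$. Let $\hat\beta^j$ mark the zero entries of the integer vector $\ell(\hat y_j)$. We prove by induction on $j\le T$ that
$$\|\chi_j-\chi_0\|_\infty\le jY_{T+1}^{-4}.\tag{12}$$

Assume (12) at $j$. Then $\|\chi_j\|_\infty\le2Y_T^{-3}$. In particular, $b_j\ge T/2$ and $\|y_j-(0,0,0,0,c^\circ)\|_\infty\le3T$. Hence
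$$Y_{T+1}/16\le\Lambda_j\le18(k+4)Y_T .$$
Since $L>16^4$ and $L\ge1296(k+4)^2$, it follows that
$$\Lambda_j^{-5}<Y_{T+1}^{-4},\qquad\|\ell(y_j)-\ell(\hat y_j)\|_\infty\le4Y_T^{-3}\le\Lambda_j^{-2}.$$
By (9),
$$\|\beta(y_j)-\hat\beta^j\|_\infty\le\Lambda_j^{-9}.\tag{13}$$
For $j<T$, the map $G(\cdot,\hat\beta^j)$ is the translation taking $\hat y_j$ to $\hat y_{j+1}$. If $|a_j|\ge1/8$, Lemma 5(iii) gives (12) at $j+1$.

(i) Since $|t_j|\le|b_j|+1$, the last term of $H(y_j)$ is at most $1/2$. If $c_k^{(j)}=0$, then (13) bounds the first term by $(k+3)/\Lambda_j\le1/2$. Otherwise the first term is at least $\Lambda_j^8(1-\Lambda_j^{-9})\ge6$.

(ii) At $j=T$ we have $\hat\beta_1^T=1$. So $y_{T+1}$ is at distance less than $Y_{T+1}^{-4}$ from $(t_T+1,0,s_T,0,c^\circ+s_T\mathbf e_1)$. This gives the required bounds on $t_{T+1}$ and $s_{T+1}$.

By (12) and $Y_{T+1}\le2Y_T$,
$$\max\big(|t_T-T|,\ |s_T-w|\big)<Y_T^{-4}+TY_{T+1}^{-4}\le(T+16)Y_{T+1}^{-4}.$$
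Thus $\|y_{T+1}-\sigma(T+1,w)\|_\infty<(T+17)Y_{T+1}^{-4}<Y_{T+1}^{-3}$. $\square$

**Lemma 7** (Arbitrary initial points). *If an orbit does not converge to $0$, then some $y_j$ lies in a box $\mathcal B(T,w)$.*

*Proof.* By Lemma 5(i), $|a_j|>1/8$ and $H(y_j)<6$ for all $j$. Therefore
$$\min(\beta_i,1-\beta_i)\le2\beta_i(1-\beta_i)<12\Lambda_j^{-8}$$
at every $y_j$. Let $\hat\beta^j$ be the Boolean vector nearest to $\beta(y_j)$. By Lemma 5(iii), each $y_{j+1}$ equals $G(y_j,\hat\beta^j)$ up to an error of at most $\Lambda_j^{-5}\le L^{-5}$.

Call $j$ a *restart* if $\hat\beta^j_1=1$. At a restart $\beta_1>1/2$, so $|b_j-t_j|<1/L$.

Suppose there were only finitely many restarts. Then eventually $t_{j+1}\ge t_j+1/2$, so $\sum_j\Lambda_j^{-5}<\infty$ and $b_j$ is bounded. The last term of $H(y_j)$ would tend to infinity, a contradiction.

Take consecutive restarts $j_0<j_1$ and put $T=j_1-j_0$. The error bound $L^{-5}$ gives
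$$t_{j_1}\ge T-1-TL^{-5},\qquad b_j\ge t_{j_1}-L^{-1}-TL^{-5}\quad(j_0<j\le j_1),\qquad t_{j_0}\ge b_{j_0+1}-1-L^{-5}.$$
Thus $\|y_j\|_2\ge T/2-3$ for $j_0\le j\le j_1$. It follows that $Y_T\le L+8\|y_j\|_2^2+72\le8\Lambda_j$. So each of these $T+1$ steps has error less than $Y_T^{-4}$.

Up to these errors, step $j_0$ sets $t$ and $s$ to zero. Each of the next $T-1$ steps adds $1$ to $t$ and adds $0$ or $1$ to $s$. Hence $(t_{j_1},s_{j_1})$ is within $TY_T^{-4}$ of $(T-1,w)$ for an integer $0\le w<T$. Since $T+1<Y_T$, the restart at $j_1$ puts $y_{j_1+1}$ in $\mathcal B(T,w)$. $\square$

We can now transfer these dynamics to a game.

**Theorem 2.** *There are fixed state and input dimensions, and an algorithm that computes from $e$ and $\varepsilon$ a rational game $\Gamma_e$ of these dimensions satisfying (3). From $w\ge0$ it also computes a rational profile $K^{[w]}\in\mathcal G$, with $K^{[0]}=0$. The following hold.*

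*(i) $\mathcal D=\mathcal G$ and $\mathcal T(\mathcal G)\subset\mathcal G$. There is exactly one equilibrium $K^*$, and $D\mathcal T(K^*)$ is nilpotent. Every run either is unbounded, or converges to $K^*$ and is eventually certified.*

*(ii) If $\tau_e(w)<\infty$, the run from $K^{[w]}$ converges. Otherwise all runs from a neighborhood of $K^{[w]}$ are unbounded.*

*(iii) Every run converges if and only if $\tau_e(w)<\infty$ for all $w$.*

*(iv) In the run from $K^{[w]}$, no iterate $K^{(l)}$ with $l<\tau_e(w)$ is certified.*

*Proof.* We first record two facts about the map (10).

(A) Suppose an orbit does not converge to $0$. By Lemma 7 it meets a box, and by Lemma 5(i) it always has $|a_j|>1/8$ and $H(y_j)<6$. If $\mathcal B(T,w)$ is any box that it meets, Lemma 6(ii) shows that it visits $\mathcal B(T',w)$ for every $T'\ge T$. The orbit is therefore unbounded, and Lemma 6(i) forces $\tau_e(w)=\infty$.

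(B) Suppose an orbit starts in the open set $U_w=\bigcup_{T>w}\mathcal B(T,w)\times(1,\infty)\times\mathbb R$. At time $j$, the program has made at most $j$ steps in the current round. Induction with Lemmas 5(ii) and 6 gives $a_j>1$ for all finite $j\le\tau_e(w)$. If $\tau_e(w)=\infty$, the orbit returns to $U_w$ infinitely often and is unbounded.

Put $\zeta_w=(\sigma(w+1,w),2,0)\in U_w$. Let $\Gamma_e$ be the game given by Theorem 1 for
$$\tilde f(\zeta)=f(\zeta+\zeta_0)-\zeta_0 .$$
Only the constants in this expression depend on $e$, so the dimensions are fixed. Set $K^{[0]}=0$, and $K^{[w]}=\bar K(\zeta_w-\zeta_0)$ for $w\ge1$. By Theorem 1(iii), the run from $K^{[w]}$ satisfies
$$\xi^{(l)}+\zeta_0=f^{j(l)}(\zeta_w),\tag{14}$$
where $j(l)=\lfloor l/p\rfloor$ for $w=0$ and $j(l)=\lceil l/p\rceil$ otherwise.

(i) By (A), $0$ is the only fixed point of $f$. Theorem 1(i) and (iv) give the first two sentences. By Theorem 1(ii), a run converges to $K^*$ if its $p$ interleaved orbits converge, and it is then eventually certified by Lemma 1. If one of these orbits does not converge, the run is unbounded by (A).

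(ii) If $\tau_e(w)<\infty$, the orbit of $\zeta_w$ converges by (A). So does the run, by (14) and Theorem 1(ii).

If $\tau_e(w)=\infty$, then (B) and (14) give $\xi^{(l)}+\zeta_0\in U_w$ for some $l\ge2$. By continuity this holds for all nearby initial profiles. Their runs are unbounded by (B) and Theorem 1(ii).

(iii) If all halting times are finite, every orbit of $f$ converges by (A), and hence so does every run. The converse follows from (ii).

(iv) Suppose $K^{(l)}$ is certified and $l<\tau_e(w)$. Put $K'=K^{(l+1)}$ and $J=D(\mathcal T^p)(K')$. All later iterates stay in the certified ball, so $\rho(J)\le q^p<1$.

On the other hand, $K'\in\mathcal Z$ by Lemma 4. The space $\mathcal Z$ is invariant, and $\xi\circ\mathcal T^p=\tilde f\circ\xi$ on it by (8). Thus $J$ preserves the direction space of $\mathcal Z$, and there
$$\xi\circ J=D\tilde f(\xi(K'))\circ\xi .$$
Since $\xi$ maps this direction space onto $\mathbb R^d$, every eigenvalue of $D\tilde f(\xi(K'))$ is an eigenvalue of $J$.

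By (10), the $\omega$ direction is an eigenvector of $Df$ with eigenvalue $a^2$. Since $j(l+1)\le l+1\le\tau_e(w)$, fact (B) gives $a>1$ at this point. Hence $\rho(J)>1$, a contradiction. $\square$

**Theorem 3** (Limits of certification). *The following hold for rational two-player games, and remain true on the family $\Gamma_e$ for any fixed $\varepsilon$.*

*(i) The property that every run is eventually certified is $\Pi_2^0$-complete. On the family $\Gamma_e$, it is equivalent to convergence from every stabilizing profile.*

*(ii) The property that the run from zero is eventually certified is $\Sigma_1^0$-complete.*

*(iii) No total computable function of the game data bounds the first certified index of the run from zero, even among games in which every run is eventually certified.*

*(iv) There is a single game in which the set of rational profiles with convergent runs is $\Sigma_1^0$-complete.*

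*Proof.* (i), (ii) The upper bounds are Lemma 2. Hardness and the equivalence follow from Theorem 2(i)–(iii).

(iii) Given $e$, compute a machine $e'$ that ignores its input and runs $e$ on $0$. If $e$ halts on $0$, every run of $\Gamma_{e'}$ is eventually certified. By Theorem 2(iv), the supposed bound is then at least $\tau_{e'}(0)$. Simulating the counter program for that many steps would decide whether $e$ halts on $0$.

(iv) Choose $e$ whose set of halting inputs is $\Sigma_1^0$-complete, and apply Theorem 2(i), (ii) and Lemma 2. $\square$

**Remark 2.** Consider any system of finite, algorithmically checkable certificates that imply global convergence. Examples are semialgebraic Lyapunov functions for $\mathcal T$ and proofs in a sound, effectively axiomatized theory. The indices $e$ for which $\Gamma_e$ has such a certificate form a $\Sigma_1^0$ set. By Theorem 3(i), some globally convergent $\Gamma_e$ has none. The same argument rules out a sound and complete system of certificates for the failure of global convergence.

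**Remark 3.** Population off-policy Q-learning produces the same iterates whenever its regression matrices have full column rank [1, proof of Lemma 10]. Theorem 2 then describes its runs too. Also, (1) and (2) involve only second moments of the noise. All the results therefore persist if the compensated Poisson processes are replaced by independent Brownian motions with the same variances.

## 4. An Explicit Example

Take $\mathcal V=\{1,2,o\}$, a rational $\varrho\in(0,4]$, and
$$\Theta_1(z)=\Theta_2(z)=\varrho z_2(4z_o-z_1).$$
The game has four states, ordered $(1,2,o,\star)$. Player 1 has two inputs and player 2 has three. With $\varepsilon=1/4$, the construction of Section 3.1 has $v'=2$ at both multiplying nodes, and

$$
R_{12}=\frac1{16}\begin{bmatrix}16&1&1\\1&16&1\\1&1&16\end{bmatrix},\qquad\mathbf g_1=\mathbf g_2=192\varrho\,(-1,0,4,0)^\top,\qquad M=64000 .
$$

By Lemmas 3 and 4, every run has the form $K(z,z,1/4)$ after two updates. At this profile, $(P_1)_{12}=z^2/16$ and $(P_1)_{o2}=z/64$. Hence $\gamma_1=3\varrho z(1-z)$, and policy iteration is exactly the logistic map
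$$z^+=\varrho z(1-z).$$

For $\varrho=1$, the only equilibrium has $z=0$. If $0<z^{(0)}<1$, the identity $1/z^+=1/z+1/(1-z)$ gives $z^{(l)}\sim1/l$. The run converges to the unique equilibrium, but not geometrically, so none of its iterates is certified.

For $\varrho=4$, the equilibria have $z=0$ and $z=3/4$, with multipliers $4$ and $-2$. The run from $z=1/5$ is
$$\tfrac15,\quad\tfrac{16}{25},\quad\tfrac{576}{625},\quad\dots$$
It stays in $[0,1]$, and its $l$-th term has reduced denominator $5^{2^l}$. It never lands on either repelling equilibrium, so it does not converge. All its iterates are stabilizing and its gains are bounded.

## 5. Conclusion

Retried along a run and with a free choice of norm, the contraction test of Wang et al. detects exactly the runs that converge to a fixed point with $\rho(D\mathcal T)<1$. We have shown that one cannot add a computable waiting time, a complete test for failure, or a complete certificate of global convergence. Uniqueness of the equilibrium, local attraction and stability of all iterates do not remove these obstructions.

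The results concern the exact simultaneous iteration with several control-dependent noise sources. They do not make the equilibrium itself uncomputable, since it solves a semialgebraic system. The fixed dimension in Theorem 2 has not been estimated, and the nonconvergent runs there are unbounded. We leave open the corresponding questions for bounded runs, for sequential updates, and for games with one noise source or none.
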